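# Exact 3-Colour Rado Numbers for $ax+by=bz$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 3-colour *Rado number* $R_3(\mathcal E)$ of a linear equation $\mathcal E$ is the least $n$ for which no 3-colouring of $\{1,\dots,n\}$ avoids monochromatic solutions to $\mathcal E$. We determine $R_3(ax+by=bz)$ for all coprime $a>b\ge2$. This proves a conjecture of Ahmed, Zaman, and Bright, and also settles the range that the conjecture excludes, where the answer has a different form. The proof uses no computer for $a\ge16$ and relies on published SAT computations for $a\le15$. Together with results of Chang, De Loera, and Wesley, it gives the 3-colour Rado number of every regular homogeneous linear equation in three variables. We also prove $R_3(ax+ay=bz)\ge a^3b$ for coprime $a<b<2a$ with $a$ odd, which is the lower-bound half of a second conjecture of Ahmed, Zaman, and Bright.

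## 1. Introduction

Few families of equations have known Rado numbers for more than two colours. One good colouring proves a lower bound, but an upper bound has to exclude every colouring. In this paper, we prove a sharp upper bound for three colours for the last open family of regular homogeneous three-variable linear equations.

### 1.1. Combinatorial context

We write $[u,v]$ for the set of integers $x$ with $u\le x\le v$. A colouring is *good* for an equation $\mathcal E$ if no solution is monochromatic; the entries of a solution need not be distinct. The Rado number $R_k(\mathcal E)$ is the least $n$ such that $[1,n]$ has no good $k$-colouring, and $\mathcal E$ is *regular* if such an $n$ exists for every $k$.

**Theorem 1.1** (Rado [1]). *A homogeneous linear equation with nonzero integer coefficients is regular exactly when some nonempty subset of its coefficients has sum zero.*

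In three variables there are two possibilities. Either all three coefficients sum to zero and every Rado number is $1$, or the equation can be written as $ax+by=bz$ with $a,b$ positive and coprime.

In 1999, Harborth and Maasberg [2] found all 2-colour Rado numbers of the related equation $ax+ay=bz$. In 2022, Chang, De Loera, and Wesley [3] computed $R_3(ax+by=bz)$ for $1\le a,b\le15$, and used symbolic SAT instances to prove the following.

**Theorem 1.2** ([3, Theorem 1.2]). *For coprime positive integers $a,b$,*
$$R_3(ax+by=bz)=\begin{cases}a^3+5a^2+7a+1&\text{if }b=1,\\ b^3+(b-1)^2&\text{if }b=a+1\ge3,\\ b^3&\text{if }b\ge a+2.\end{cases}$$

The family $a>b\ge2$ was left open. In 2025, Ahmed, Zaman, and Bright [4] enlarged the tables and proved

- $R_3(ax+by=bz)\ge a^3+a^2+(2b+1)a+1$ for coprime $a>b\ge3$ with $a^2+a+b>b^2+ab$, and
- $R_3(ax+ay=(a+1)z)\ge a^3(a+1)$ for odd $a\ge7$.

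They conjectured that the first bound is exact [4, Conjecture 1.1]. They also conjectured that $R_3(ax+ay=bz)=a^3b$ for coprime $3\le a<b<2a$ with $a$ odd [4, Conjecture 1.2].

In 2026, Khamseh and Safareh [5] gave a much smaller certificate for the case $b=1$ of Theorem 1.2. For fixed coefficients and $k\to\infty$, Sanders [6] proved $R_k(ax+by=bz)\le\exp(k^{2+o(1)})$.

### 1.2. Our contributions

For coprime $a>b\ge2$, put
$$K=a^2+a+1,\qquad M=a(K+b)+1=a^3+a^2+(b+1)a+1,$$
$$Z=\{b^2i+abj:\ 1\le i,j\le a\},\qquad \rho=\min\bigl(\{M+ab\}\cup\{z\in Z:\ z\ge M\}\bigr).$$

**Theorem 1.3.** *For coprime integers $a>b\ge2$ with $(a,b)\ne(3,2),(5,2)$,*
$$R_3(ax+by=bz)=\rho.$$

The two excluded pairs have Rado numbers $61$ and $181$ by [3]. With Theorem 1.2 and the value $14$ for $(a,b)=(1,2)$ from [3], this accounts for every regular homogeneous linear equation in three variables. Theorem 1.3 also shows that Conjecture 1.1 of [4] is true, and that the inequality assumed there is necessary.

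**Corollary 1.4.** *For coprime integers $a>b\ge3$, the equality*
$$R_3(ax+by=bz)=a^3+a^2+(2b+1)a+1$$
*holds if and only if $a^2+a+b>b^2+ab$.*

The lower bound in Theorem 1.3 comes from cutting off the colouring of [4] at the right place. The main work is the upper bound. We show that a good colouring of $[1,\rho]$ could use only two colours on the first $a^2+1$ multiples of $b$. This forces enough further colours to give a contradiction.

Our second theorem extends the other bound of [4] from $b=a+1$ to all $b<2a$ coprime to $a$, and also covers even $a$ that are not powers of $2$.

**Theorem 1.5.** *Let $a\ge2$ and $1\le b<2a$ be coprime, and put $\mu=\max(b,\lceil a^2/b\rceil)$.*

1. *If $m>1$ is an odd divisor of $a$, then $R_3(ax+ay=bz)\ge a^2m\mu$.*
2. *If $3\nmid a+b$, then $R_3(ax+ay=bz)\ge a(a+b)\mu$.*

For odd $a$ and $a<b<2a$, taking $m=a$ gives the conjectured value $a^3b$ as a lower bound. We do not prove the matching upper bound.

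## 2. Computed Values

### 2.1. Values of $R_3(ax+by=bz)$ for $a\le15$

For coprime $2\le b<a\le15$, the values computed in [3, Theorem 1.3 and Table 1] are as follows. If $a^2+a+b>b^2+ab$, the value is $M+ab$, except at $(3,2)$ and $(5,2)$. Under this inequality $\max Z=ab(a+b)<M$, so $\rho=M+ab$ too.

The other 21 pairs are listed below. For each of them the computed value $R_3$ is less than $M+ab$ and equals $b^2i+abj$ for the given $(i,j)$. Checking the multiples of $b$ between $M$ and $R_3$ shows that it is the least element of $Z$ that is at least $M$.

| $(a,b)$ | $M$ | $R_3$ | $(i,j)$ | $(a,b)$ | $M$ | $R_3$ | $(i,j)$ |
|---|---|---|---|---|---|---|---|
| (5,4) | 176 | 180 | (5,5) | (12,11) | 2017 | 2024 | (8,8) |
| (6,5) | 289 | 300 | (6,5) | (13,9) | 2497 | 2574 | (13,13) |
| (7,6) | 442 | 462 | (7,5) | (13,10) | 2510 | 2530 | (11,11) |
| (8,7) | 641 | 644 | (4,8) | (13,11) | 2523 | 2541 | (8,11) |
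| (9,7) | 883 | 896 | (8,8) | (13,12) | 2536 | 2544 | (9,8) |
| (9,8) | 892 | 896 | (5,8) | (14,11) | 3109 | 3113 | (13,10) |
| (10,7) | 1181 | 1190 | (10,10) | (14,13) | 3137 | 3146 | (10,8) |
| (10,9) | 1201 | 1206 | (6,8) | (15,11) | 3781 | 3795 | (15,12) |
| (11,8) | 1552 | 1584 | (11,10) | (15,13) | 3811 | 3835 | (10,11) |
| (11,9) | 1563 | 1575 | (6,11) | (15,14) | 3826 | 3836 | (11,8) |
| (11,10) | 1574 | 1580 | (7,8) | | | | |

Hence Theorem 1.3 holds for $a\le15$.

### 2.2. Values of $R_3(ax+ay=bz)$

Consider the coprime pairs with $a<b<2a$ in [4, Table 2]. When $a$ is not a power of $2$, Theorem 1.5(1), with $m$ the odd part of $a$, equals the tabulated value in every case but one. The exception is $(15,19)$, where the table prints $60750$. Our bound and the conjecture of [4] both give $64125$, so that entry cannot be correct. Theorem 1.5(2) equals the tabulated value at $(4,7)$, $(8,9)$, $(8,11)$, and $(8,15)$.

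## 3. General Results

Sections 3.1 and 3.2 prove the two halves of Theorem 1.3. Section 3.3 proves Corollary 1.4, and Section 3.4 proves Theorem 1.5. Two routine verifications are placed in the appendices.

### 3.1. Proof of Theorem 1.3 (lower bound)

As $a$ and $b$ are coprime, the solutions to $ax+by=bz$ are the triples $(bt,\,y,\,y+at)$ with $t,y\ge1$. The following partition of $[1,M+ab-1]$ is due to Ahmed, Zaman, and Bright [4, Section 3.3]. Let
$$\begin{aligned}
A_1&=\{v\in[1,ab]:\ b\nmid v\},& A_2&=\{b^2i:\ 1\le i\le a\},\\
A_3&=[M,M+ab-1],& B&=\{bt:\ 1\le t\le a^2+a\}\setminus A_2.
\end{aligned}$$
Colour $A_1\cup A_2\cup A_3$ red, $B$ blue, and everything else gray. Appendix A shows that the restriction to $[1,\rho-1]$ is good for all coprime $a>b\ge2$. Thus $R_3(ax+by=bz)\ge\rho$.

### 3.2. Proof of Theorem 1.3 (upper bound)

By Section 2.1 we may assume $a\ge16$. Throughout this subsection we suppose, for a contradiction, that $\chi$ is a good 3-colouring of $[1,\rho]$. Recall that $M\le\rho\le M+ab$.

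Define $d(t)=\chi(bt)$ for $1\le t\le\rho/b$. This includes every $t\le a^2+2a$, because
$$b(a^2+2a)\le(a-1)(a^2+2a)<M.\tag{1}$$
Goodness gives two rules, valid whenever their hypotheses are defined and $t,s\ge1$:
$$\chi(y)=\chi(y+at)\ \Longrightarrow\ d(t)\ne\chi(y),\tag{2}$$
$$d(t)=d(t+as)\ \Longrightarrow\ d(bs)\ne d(t).\tag{3}$$
Rule (3) is rule (2) applied to $bt$ and $bt+abs$. Taking $t=s=1$ in (3) shows that $d$ is not constant on $[1,a+1]$.

Put $n=a^2+a+b+2$, so that $1+a(n-1)=M$. We have
$$n\ge276,\qquad n>17a,\qquad n>16(a+1),\qquad n-1\le a^2+2a.$$
For each colour $C$, let
$$F_C=\{i\in[0,n-1]:\ \chi(1+ai)=C\}.$$

#### 3.2.1. Cliques and independent sets

Call a subset of $[0,n-1]$ a *$C$-clique* if $d(i-i')=C$ for all its elements $i>i'$. Call it *$C$-independent* if $d(i-i')\ne C$ for all its elements $i>i'$. By (2), $F_C$ is $C$-independent. Part (a) below is the standard clique–coclique packing argument.

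**Lemma 3.1.**

(a) *If a $C$-clique $S$ and a $C$-independent set $I$ lie in an interval of $\ell$ integers, then $|S||I|<2\ell$.*

(b) *Every $C$-clique has fewer than $n/3$ elements.*

*Proof.* (a) The sets $S$ and $I$ have no positive difference in common. Hence the sums $s+i$ with $s\in S$ and $i\in I$ are distinct. They lie in an interval of $2\ell-1$ integers.

(b) Since $5a+1<n/3$, we may assume that the clique $S$ has at least $5a+2$ elements. Six of the positive numbers $s-\min S$ are then congruent modulo $a$. Write them as $t+aj_1,\dots,t+aj_6$ with $0=j_1<\dots<j_6$. The function $d$ equals $C$ on all six, so (3) shows that $\{bj_1,\dots,bj_6\}\subseteq[0,n-1]$ is $C$-independent. By (a), $6|S|<2n$. ∎

**Lemma 3.2.** *The function $d$ takes only two colours on $[1,n/2]$.*

*Proof.* Suppose it takes all three. Choose a colour $T$ for which $r=|F_T|$ is smallest. There is some $u\le a+1<n/16$ with $P:=d(u)\ne T$. Let $Q$ be the remaining colour, and choose $v\le n/2$ with $d(v)=Q$.

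For any interval $W$, the set $F_P\cap W$ is disjoint from its translate by $u$. Therefore
$$|F_P\cap W|\le(|W|+u)/2.\tag{4}$$
As $|F_Q|\ge|F_T|$, it follows that
$$|F_Q|\ge\frac{n-|F_P|}{2}\ge\frac{n-u}{4}>\frac{15n}{64}.\tag{5}$$

Next we bound $|F_P|$ from below. Split $[0,n-1]$ into its residue classes modulo $v$; each has at least two elements. Let $W$ consist of the second element of each class of odd size. If $w$ is the remainder of $n$ modulo $v$, then $W$ is either $[v,v+w-1]$ or $[v+w,2v-1]$. So $W$ is an interval, possibly empty.

When the elements of $W$ are counted twice, $[0,n-1]$ splits into $(n+|W|)/2$ pairs with difference $v$. Each pair has a member outside $F_Q$. Thus
$$\frac{n+|W|}{2}\le|F_P|+|F_P\cap W|+2r,$$
and (4) gives
$$|F_P|\ge\frac{n-u}{2}-2r.\tag{6}$$

Now define
$$S=\{i\in F_P:\ i+u\in F_Q\},\qquad S'=\{i\in F_P:\ i+u\in F_T\}.$$
Every difference in $S$ occurs in both $F_P$ and $F_Q$, so $S$ is a $T$-clique. In the same way, $S'$ is a $Q$-clique. Lemma 3.1(a) and (5) give $|S'|<128/15$, so $|S'|\le8$. Clearly also $|S'|\le r$. Every element of $F_P$ below $n-u$ belongs to $S\cup S'$, so
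$$|S|\ge|F_P|-u-\min(r,8).\tag{7}$$
Together with (6) and $u<n/16$, this gives
$$|S|>\frac{13n}{32}-2r-\min(r,8).\tag{8}$$

Lemma 3.1 requires both $|S|<n/3$ and $r|S|<2n$. Using $n\ge276$, we contradict one of these in each of three cases.

- If $r\le6$, then (8) gives $|S|>13n/32-18>n/3$.
- If $7\le r\le n/7$, then (8) gives $r|S|>r(13n/32-8-2r)$. The right side is concave in $r$. At $r=7$ it is $91n/32-154>2n$, and at $r=n/7$ it is $(n/7)(27n/224-8)>2n$. Hence $r|S|>2n$.
- If $r>n/7$, then $|F_P|\ge r$ and (7) give $|S|>n/7-n/16-8>14$. Hence $r|S|>2n$. ∎

From now on *red* means the colour $d(b)$, *blue* means the other colour that $d$ takes on $[1,n/2]$, and *gray* means the third colour. In particular, $d$ is never gray on $[1,8a]$.

#### 3.2.2. The first gray multiple of $b$

**Lemma 3.3.** *Suppose $8a\le L\le a^2+1$ and $d$ is never gray on $[1,L]$. Put $h=\lfloor L/a\rfloor$. Call the intersection of $[1,L]$ with a residue class modulo $a$ a column, and colour its entries by $d$.*

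(a) *Two red entries of one column must be its first and last entries.*

(b) *$d(bs)$ is red for $1\le s\le h-3$.*

(c) *If $h\ge a-2$, then $d(bs)$ is red for $1\le s\le h-1$.*

*Proof.* (a) Since $d(b)$ is red, (3) shows that the neighbours of a red entry in its column are blue. Suppose $t$ and $t+as$ are red and are not the two ends of their column. Shifting both by $a$ in a suitable direction gives two blue entries at distance $as$. By (3), $d(bs)$ is gray. This is impossible, as $bs<as<L$.

For (b) and (c), replace $L$ by $ha$, so that each column has $h$ entries. By (3), it suffices to find two blue entries at distance $as$.

(b) A column contains $h-s\ge3$ pairs at distance $as$. By (a), it has at most one red entry, or its red entries are exactly its two ends. In both cases at most two of the pairs contain a red entry.

(c) The entry $p=b(h-3)$ is red by (b), and $a<2(a-5)\le p<a(h-3)$. So $p$ is neither the first nor one of the last two entries of its column. By (a), those three entries are blue. They provide the distances $a(h-2)$ and $a(h-1)$. ∎

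**Lemma 3.4.** *The function $d$ is never gray on $[1,a^2+1]$.*

*Proof.* Suppose otherwise, and let $g\le a^2+1$ be least with $d(g)$ gray.

*Case 1: $g\le n-3a-3$.* Put $\ell=3a+3$. For each $i\in[0,\ell-1]$, at most one of $i$ and $i+g$ is in $F_{\rm gray}$. So one of the intervals $[0,\ell-1]$ and $[g,g+\ell-1]$, say $W$, satisfies $p+q\ge\ell/2$, where
$$p=|F_{\rm blue}\cap W|,\qquad q=|F_{\rm red}\cap W|.$$
We apply Lemma 3.3 with $L=8a$.

All differences in $W$ are less than $7a$, so $F_{\rm blue}\cap W$ is a red clique. By Lemma 3.3(a), $d$ is red at no more than $a$ points of $[1,7a]$. Hence $p\le a+1=\ell/3$.

By Lemma 3.3(b), $d(b),\dots,d(5b)$ are red. So any $6b$ consecutive integers contain at most $b$ elements of $F_{\rm red}$. If $\ell\le6b$, this gives $q\le b<\ell/3$. Otherwise it gives $q\le b\lceil\ell/(6b)\rceil<\ell/6+b<\ell/3$.

Expanding $(\ell/3-p)(\ell/3-q)\ge0$ now yields $pq\ge\ell^2/18$. This exceeds $2\ell$ because $\ell\ge51$, contradicting Lemma 3.1(a).

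*Case 2: $g\ge n-3a-2=a(a-2)+b$.* We apply Lemma 3.3 with $L=g-1$. By part (c), the entries $b,2b,\dots,(a-3)b$ are red. Call any other red entry *stray*.

The entries $bs$ with $a/b<s\le a-3$ lie in distinct columns, and none is an end of its column. By Lemma 3.3(a), these columns contain no stray entry. Since $b\nmid a$, the number of columns containing a stray entry is at most
$$3+\lfloor a/b\rfloor\le(a+5)/2<a-5.\tag{9}$$

If $b=2$, put $y=1$. If $b\ge3$, choose $y\in\{1,2\}$ with $b\nmid y+ag$. Consider the six integers
$$x_{e,\varepsilon}=y+abe+\varepsilon ag,\qquad e\in\{0,1,2\},\quad \varepsilon\in\{0,1\}.$$
Each is at most $2+2ab+a^3+a\le M$. We claim that none is blue under $\chi$.

Choose $\tau\in[1,a]$ with $b\tau\equiv y\pmod a$, and write $b\tau=y+ai_0$. Since $1\le y<b$, we have $1\le i_0\le b-1$. The numbers $\tau+aj$ with $2\le j\le a-3$ lie in one column, and none is its first entry. So $d(\tau+aj)$ is blue for at least $a-5$ of these $j$.

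For each such $j$, put $w_j=i_0+b(j-e)$, so that $0<w_j<b(a-2)<g$. Then
$$|x_{e,\varepsilon}-b(\tau+aj)|=at_j,\qquad\text{where}\quad t_j=\begin{cases}w_j&\text{if }\varepsilon=0,\\ g-w_j&\text{if }\varepsilon=1.\end{cases}$$
The numbers $t_j$ lie in $[1,g-1]$ and are distinct modulo $a$. If $\chi(x_{e,\varepsilon})$ were blue, then (2) would make every $d(t_j)$ red. Each $t_j$ would also be stray, for the following reasons.

- If $\varepsilon=0$, then $t_j\equiv i_0\not\equiv0\pmod b$.
- If $\varepsilon=1$ and $b\ge3$, then $at_j\equiv ag+y\not\equiv0\pmod b$.
- If $\varepsilon=1$ and $b=2$, then $t_j>(a-2)^2>(a-3)b$.

This contradicts (9) and proves the claim.

Since $d(b)$ and $d(2b)$ are red, for each $\varepsilon$ at most one of the three integers $x_{e,\varepsilon}$ is red under $\chi$. Hence for some $e$ both $x_{e,0}$ and $x_{e,1}$ are gray. They differ by $ag$, which contradicts (2). ∎

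#### 3.2.3. Forced colours

**Lemma 3.5.**

(a) *For $t\le a^2+1$, the colour $d(t)$ is red if $t\in\{b,2b,\dots,ab\}$ and blue otherwise.*

(b) *If $1\le v\le a$ and $b\nmid v$, then $d(a^2+a+v)$ is gray.*

(c) *If $\chi(x)$ is blue, then $b\mid x$. If in addition $x\ge M$, then $b=a-1$ and $x=b^2i+ab(a+1)$ for some $i\in[1,a]$.*

*Proof.* (a) Apply Lemma 3.3 with $L=a^2+1$. The entries $bs$ with $s\le a-1$ are red. One of them lies in the column of $1$, strictly between its ends $1$ and $a^2+1$. Both ends are therefore blue, and (3) makes $d(ab)$ red.

By (3) again, $d$ cannot be red at two points that differ by $as$ with $1\le s\le a$. Each column contains one of $b,\dots,ab$, and hence no other red entry.

(b) Put $t=v+a(a+1)$. Since $b(a+1)\le a^2-1$, part (a) shows that $d(v)$ and $d(b(a+1))$ are blue. By (3), $d(t)$ is not blue.

Choose $s\in[1,a]$ with $bs\equiv v\pmod a$. As $b\nmid v$, we have $bs\ge v+a$. So $t-bs$ is a positive multiple of $a$ that is at most $a^2$, and $d(t)$ is not red.

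(c) Choose $t\in[a^2-a+2,a^2+1]$ with $bt\equiv x\pmod a$. Then $t>ab$, so $d(t)$ is blue. We have $bt-x<a(a^2+1)$. Since $x\le M+ab$, we also have
$$x-bt\le(a+1)(a^2+1)-b(a-1)(a-2)\le a(a^2+1).$$
Thus $|x-bt|/a\le a^2+1$. By (2) and part (a), $|x-bt|/a\in\{0,b,2b,\dots,ab\}$. Hence $b\mid x$ and $x/b\le t+a^2\le2a^2+1$.

Now let $x\ge M$, and put $t'=x/b-a(a+1)$. By (1) and the last bound, $a<t'\le a^2+1$. We have
$$x=bt'+a\cdot b(a+1)=b(t'-a)+a\cdot b(a+2).$$
The first expression and (2) show that $d(t')$ is not blue, so $t'=bi$ with $i\in[1,a]$. Then $b\nmid t'-a$, so $d(t'-a)$ is blue. The second expression now shows that $d(b(a+2))$ is not blue. By (a), $b(a+2)>a^2+1$, which forces $b=a-1$. ∎

*Proof of Theorem 1.3.* We first record a restriction on gray integers. Suppose that $d(\kappa)$ and $d(\kappa+b)$ are both gray. Then
$$\chi(z)\text{ gray and }z>a(\kappa+b)\ \Longrightarrow\ z\equiv a\kappa\pmod b.\tag{10}$$
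Indeed, by (2) neither $z-a\kappa$ nor $z-a\kappa-ab$ is gray, and they are not both red. So one of them is blue, and it is divisible by $b$ by Lemma 3.5(c). Lemma 3.5(b) with $v=1$ and $v=b+1$ shows that (10) holds for $\kappa=K$.

*Case 1: $\rho=M+ab$.* Both $M$ and $M+ab$ are congruent to $aK+1$ modulo $b$, so neither is gray, by (10). If one were blue, Lemma 3.5(c) would give $b=a-1$ and $b\mid aK+1$. This is impossible, since then $aK+1\equiv4\pmod b$ and $b\ge15$. So both are red. They differ by $ab$ and $d(b)$ is red, contradicting (2).

*Case 2: $\rho=b^2i+abj$ with $i,j\in[1,a]$.* Both $d(bi)$ and $d(bj)$ are red, so $\chi(\rho)$ is not red, by (2).

If $\chi(\rho)$ were blue, Lemma 3.5(c) would give $bi+aj=bi'+a(a+1)$ with $i'\in[1,a]$. Reducing modulo $a$ gives $i=i'$, and then $j=a+1$, which is false.

So $\chi(\rho)$ is gray. As $b\mid\rho$, (10) gives $b\mid K$. Since $K$ is odd, $b\ge3$. Since $K\equiv3\pmod{a-1}$, we also have $b\le a-2$. Lemma 3.5(b) therefore applies with $v=2$ and $v=b+2$, and (10) holds for $\kappa=K+1$. But $b\nmid a(K+1)$, so $\rho\le a(K+1+b)$.

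Thus $\rho=a(K+b)+w$ with $1\le w\le a$ and $b\mid w$. The inequalities $a^3<\rho\le ab(a+b)$ imply $a<2b$, so $w=b$. Writing $K=bq$ and dividing by $b$, we obtain
$$bi+aj=a(q+1)+1.$$
Hence $bi\equiv1\equiv bq\pmod a$, and so $i\equiv q\pmod a$. Since $q>a\ge i$, it follows that $i\le q-a$. Consequently
$$aj\ge a(q+1)+1-b(q-a)=a(q+b-a).$$
Finally $q+b\ge2\sqrt K>2a$, so $j>a$. This contradiction completes the proof. ∎

### 3.3. Proof of Corollary 1.4

Put $\Delta=b^2+ab-a^2-a-b$. By Theorem 1.3, we must show that $\rho=M+ab$ exactly when $\Delta<0$. We have
$$\max Z=ab(a+b)=M-1+a(\Delta-1).$$
If $\Delta<0$, then $\max Z<M$ and $\rho=M+ab$. If $\Delta\ge2$, the progression $ab^2+abj$, $1\le j\le a$, lies in $Z$, starts below $M$, and ends at or above $M$. It therefore meets $[M,M+ab-1]$, and $\rho<M+ab$.

The two remaining values of $\Delta$ do not occur. If $\Delta=0$, then $a\mid b(b-1)$, which is impossible for coprime $a>b\ge2$. If $\Delta=1$, then
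$$5(2b+a-1)^2-(5a+1)^2=20\Delta+4=24.$$
Reducing modulo $3$ shows that both squares are divisible by $3$, and hence by $9$. But $9\nmid24$. ∎

### 3.4. Proof of Theorem 1.5 (lower bounds for $R_3(ax+ay=bz)$)

The solutions to $ax+ay=bz$ are given by $z=at$ and $x+y=bt$. Both constructions start from a good 2-colouring. The 2-colour Rado numbers are known [2], but Appendix B gives a short proof of the bound we use.

**Lemma 3.6.** *Under the hypotheses of Theorem 1.5, there is a red–blue colouring $\psi$ of $[1,a\mu-1]$ that is good for $ax+ay=bz$.*

*Proof of Theorem 1.5(1).* We use the third colour in the manner of [4, Section 3.4], where it is given to the multiples of $a$ that are not multiples of $a^2$. Colour $x\in[1,a^2m\mu-1]$ by
$$\chi(x)=\begin{cases}
\text{red}&\text{if }0<(x\bmod m)<m/2,\\
\text{blue}&\text{if }(x\bmod m)>m/2,\\
\text{gray}&\text{if }m\mid x\text{ and }am\nmid x,\\
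\psi(x/(am))&\text{if }am\mid x.
\end{cases}$$
In a gray solution $m\mid bt$. Then $m\mid t$ and $am\mid z$, so $z$ is not gray after all.

In a red or blue solution, $z$ is a multiple of $m$ that is not gray. Hence $am\mid z$, which gives $m\mid t$ and $m\mid x+y$. Opposite nonzero residues modulo $m$ have different colours, so $m$ divides $x$ and $y$. As they are not gray, $am$ divides them too. Dividing the solution by $am$ contradicts the goodness of $\psi$. ∎

*Proof of Theorem 1.5(2).* Put $q=a+b$. We use the familiar division of the residues into thirds. Let $x\in[1,qa\mu-1]$. If $q\mid x$, give $x$ the colour $\psi(x/q)$. Otherwise colour $x$ red, gray, or blue according as $x\bmod q$ lies in $(0,q/3)$, $(q/3,2q/3)$, or $(2q/3,q)$.

Since $b\equiv-a\pmod q$ and $\gcd(a,q)=1$, every solution satisfies $q\mid x+y+z$. Three gray residues have a sum strictly between $q$ and $2q$, so no solution is gray. Red residues have representatives in $[0,q/3)$, and blue residues have representatives in $(-q/3,0]$. So in a red or blue solution all three residues are zero. Dividing by $q$ contradicts the goodness of $\psi$. ∎

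## 4. Conclusion

Theorem 1.3 completes the determination of $R_3$ for regular homogeneous linear equations in three variables. Apart from two small pairs, a suitable initial segment of the colouring in [4] is optimal for all coprime $a>b\ge2$.

For $ax+ay=bz$ we have proved lower bounds only. The upper bound in [4, Conjecture 1.2] remains open. More generally, one may ask whether $R_3(ax+ay=bz)=a^2mb$ for coprime $a<b<2a$ whenever the odd part $m$ of $a$ exceeds $1$.

## A. Verification of the colouring in Section 3.1

Suppose that $(x,y,z)=(bt,\,y,\,y+at)$ is a monochromatic solution in $[1,\rho-1]$.

*Gray.* A gray multiple $bt$ has $t\ge K$, and every gray integer exceeds $ab$. Hence $z\ge aK+ab+1=M$, so $z$ is red.

*Blue.* Here $b$ divides $y$ and $z$, so $t=bs$ and $x=b^2s$ for some $s$. Since $x\notin A_2$, we have $s\ge a+1$. Then $z>ab(a+1)$, so $z\notin B$.

*Red.* As $b\mid x$, we have $x\notin A_1$. If $x\in A_3$, then $z>aM/b\ge M+M/b>M+ab$, which is out of range. So $x=b^2j$ and $z=y+abj$ with $j\in[1,a]$. In particular $z>ab$, so $z\notin A_1$. Two cases remain.

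- Suppose $z\in A_2$. Then $y$ is a smaller red multiple of $b$, so $y\in A_2$. This gives $b(i-i')=aj$ for some $1\le i'<i\le a$, which is impossible because $\gcd(a,b)=1$.
- Suppose $z\in A_3$. Since $z-y\ge ab$, we have $y\notin A_3$. If $y\in A_1$, then $z\le ab+a^2b<M$, which is false. If $y\in A_2$, then $z\in Z$ and $M\le z<\rho$, contrary to the definition of $\rho$.

Every case is contradictory, so the colouring of $[1,\rho-1]$ is good. ∎

## B. Proof of Lemma 3.6

For an integer $x$, let $i(x)\in[0,b-1]$ satisfy $x\equiv a\,i(x)\pmod b$. Consider a solution $z=at$, $x+y=bt$ in $[1,a\mu-1]$, so that $t\le\mu-1$.

*Case $a<b<2a$, where $\mu=b$.* If $b\nmid2x$, colour $x$ red when $i(x)<b/2$ and blue otherwise. If $b\mid2x$, colour $x$ red when $x>b^2/4$ and blue otherwise. Since $ab/2>b^2/4$, the integer $z=at$ is red exactly when $t\le b/2$.

If $b\nmid2x$, then $i(x)+i(y)=b$ and neither term is $b/2$, so $x$ and $y$ have different colours. Otherwise $b$ divides both $2x$ and $2y$. If $x$ and $y$ are both red, then $t>b/2$ and $z$ is blue. If both are blue, then $t\le b/2$ and $z$ is red.

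*Case $b<a$, where $\mu=\lceil a^2/b\rceil$.* Put $\theta(x)=a\,i(x)$ if $b\nmid x$, and $\theta(x)=ab/2$ if $b\mid x$. Colour $x$ red when $\theta(x)\le x<a^2$ and blue otherwise. Since $\theta(at)\le at$, the integer $z=at$ is red exactly when $t<a$.

We have $x+y=bt<a^2$ and $\theta(x)+\theta(y)=ab$. If $x$ and $y$ are both red, then $bt\ge ab$ and $z$ is blue. If both are blue, then $bt<ab$ and $z$ is red. ∎
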